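# Breakdown of Delta Theorem and Bootstrap Errors for Efficiency Corrected Skellam Cumulants of High Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far in the order $r$ the error bars of efficiency corrected cumulants remain valid when $n$ events are recorded. We consider a Skellam source with fixed means $\mu_1>\mu_2$, a fixed common efficiency $\varepsilon$, and orders $r\le(1-\delta)\log n$, as $n\to\infty$. The Delta theorem and Bootstrap errors reproduce the theoretical error formula up to the sharp order $\frac12\log n\,[1+(1+2\log\varepsilon+o(1))/\log\log n]$. Beyond it they can certify a signal that does not exist. For $r=\lfloor\alpha\log n\rfloor$ with $\frac12<\alpha<1$, the measured cumulant lies a diverging number of error bars below its true value, for a set of sample sizes of logarithmic density $2\alpha-1$. The two methods agree with each other while this happens. We compute the false significance and give a modified error bar that restores coverage. False values with vanishing errors also occur at fixed order when the efficiency tends to zero.

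## 1. Introduction

Cumulants of the net-proton number are used in heavy-ion collisions to search for the QCD critical point and the chiral crossover. Their sensitivity increases with the order [1], and negative cumulants of orders six and eight have been proposed as a signature of the crossover [2]. Preliminary measurements have reached order eight [3]. Such data are judged by comparing their distance from a baseline, such as the Skellam distribution, with their statistical error.

Luo [4] combined the factorial moment correction for detector losses [5] with the Delta theorem and obtained error formulae of every order. He tested them on $\kappa\sigma^2=C_4/C_2$ for a Skellam source. About 68% of the error bars covered the mean, and the Bootstrap gave nearly the same bars. He also cautioned that resampling cannot reach beyond the observed tail. This suggests a question: **for which orders does this test continue to give 68%, and can an uncorrelated source appear many error bars away from its own baseline?**

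The classical theory treats a fixed order and does not answer this. In simulations, Chen et al. [6] found that low values of $\kappa\sigma^2$ come with underestimated errors, and Pandav et al. [7] compared error estimates up to order eight. It has long been known that a truncated tail distorts factorial moments and factorial cumulants [8, 9]. To our knowledge, the size of this distortion relative to the reported error has not been determined at growing order.

Two results in probability are close in spirit. The maximum of a Poisson sample concentrates on at most two values [10]. Sums of random exponentials lose their Gaussian limit at a sharp threshold [11], with oscillating limits in the lattice case [12]. Our statistic is nonlinear in the sample, has weights of both signs, and is divided by an estimated error. For most sample sizes we find a Gaussian noise term together with a drift that may diverge.

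Section 2 writes the correction and the errors in a form suited to high orders. Section 3 states and proves the limit theorem. Section 4 applies it to the 68% test and gives the modified error bar. Section 5 treats fixed order and low efficiency, and section 6 is a summary. A saddle point estimate is proved in the appendix.

## 2. Efficiency Correction and Error Formulae at Arbitrary Order

Let the produced proton and anti-proton numbers be independent Poisson variables with means $\mu_1>\mu_2\ge0$. Each particle is detected independently with probability $\varepsilon\in(0,1]$. The measured numbers $X,Y$ are then independent Poisson variables with means $\lambda_1=\varepsilon\mu_1$ and $\lambda_2=\varepsilon\mu_2$. We observe $n$ independent events $(X_i,Y_i)$. Put
$$K(t)=\mu_1(e^t-1)+\mu_2(e^{-t}-1),\qquad w(t)=1+\frac{e^t-1}{\varepsilon}.$$
Writing $[t^r]$ for the coefficient of $t^r$, the true cumulants are $C_r=r![t^r]K=\mu_1+(-1)^r\mu_2$.

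Let $(x)_a=x(x-1)\cdots(x-a+1)$, and let $\hat f_{a,b}$ be the sample mean of $(X)_a(Y)_b$. The corrected cumulant of [4, 5] is $\hat C_r=r![t^r]\log\hat M$, where
$$\hat M(t)=\sum_{a,b}\frac{\hat f_{a,b}}{\varepsilon^{a+b}}\frac{(e^t-1)^a(e^{-t}-1)^b}{a!\,b!}=\frac1n\sum_{i=1}^n w(t)^{X_i}w(-t)^{Y_i}.$$
Differentiation gives
$$\hat\psi(x,y):=\sum_{a,b}\frac{\partial\hat C_r}{\partial\hat f_{a,b}}(x)_a(y)_b=r![t^r]\frac{w(t)^xw(-t)^y}{\hat M(t)}.$$
This function has sample mean zero. Hence the Delta theorem error of [4], evaluated with measured factorial moments, is given by
$$s_D^2=\frac1{n^2}\sum_i\hat\psi(X_i,Y_i)^2 .$$
The Bootstrap error $s_B$ is the conditional standard deviation of $\hat C_r$ when $n$ events are resampled with replacement. It corresponds to infinitely many resamples.

The population counterparts are
$$g_{x,y}(t)=w(t)^xw(-t)^ye^{-K(t)},\qquad \psi(x,y)=r![t^r]g_{x,y},\qquad V=E\,\psi(X,Y)^2 .$$
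We have $Eg=1$ and $E\psi=0$. The error formula evaluated with the exact moments is $\sqrt{V/n}$.

## 3. Error Estimation for Cumulants of Growing Order

### 3.1 The limit theorem

Let $p(x)=P(X=x)$, and let $\nu_x=np(x)$ be the expected number of events with $x$ measured protons. Let $m=m(n)$ be the largest integer with $\nu_m\ge1/\log\log n$. Then
$$\nu_{m+1}=\frac{\lambda_1\nu_m}{m+1}\to0,\qquad \nu_{m-1}\to\infty,\qquad \log n=m\log\frac{m}{e\lambda_1}+O(\log m). \tag{1}$$
In particular $m\sim\log n/\log\log n$. Define
$$r_*=\frac{\log n}{2}\left(1+\frac{1+2\log\varepsilon}{\log\log n}\right),\qquad \Delta=\mu_1e^{-\mu_2/(2\varepsilon)}\,\sqrt{\nu_m}\;\frac{e^{r/m}}{m}.$$

**Theorem 1.** *Fix $\mu_1>\mu_2\ge0$, $\varepsilon\in(0,1]$ and $\delta,\xi>0$. Let $n\to\infty$ along any sequence, with $r\to\infty$ and $r\le(1-\delta)\log n$. Let $s$ be either $s_D$ or $s_B$, and put $Z=(\hat C_r-C_r)/s$.*

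*(i) If $r\le r_*-\xi m$, then $ns^2/V\to1$ in probability and $Z\xrightarrow{d}N(0,1)$.*

*(ii) If $r\ge r_*+\xi m$, then $ns^2/V\to0$ in probability.*

*(iii) If $\nu_m\to\infty$, then throughout the allowed range of $r$ we have $s_B/s_D\to1$ in probability, and*
$$Z=G-(1+o_P(1))\,\Delta,\qquad G\xrightarrow{d}N(0,1).$$

We set $Z=0$ if $s=0$. The condition $\nu_m\to\infty$ holds outside a set of sample sizes of logarithmic density zero, as section 4.1 shows. Under it, the largest measured proton number equals $m$ with probability tending to one.

While $m$ and $r$ stay constant, $\Delta$ is proportional to $\sqrt n$. The false signal therefore gains significance with added statistics just as a real one would.

In the proof we take $\delta<1/2$ without loss of generality, and we pass to subsequences when convenient. The letter $c$ denotes positive constants, and "w.h.p." means with probability tending to one. We write $E[f;S]=E[f1_S]$ and use $0^0=1$.

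### 3.2 Location of the variance

Put $A=2/\varepsilon$ and $\beta=1-1/\varepsilon$. The following lemma is proved in the appendix.

**Lemma 1.** *Fix $0<a<1/2$. As $x\to\infty$, uniformly for $a\log x\le r/x\le(1-a)\log x$:*

*(a) $\psi(x,0)=r!\,(r/x)^{-r}\,w(r/x)^x\,e^{o(x)}>0$;*

*(b) $\psi(x+1,0)/\psi(x,0)\sim e^{r/x}/\varepsilon$, and $\psi(x,y)/\psi(x,0)\to\beta^y$ for each fixed $y$;*

*(c) $|\psi(x+j,y)|\le O(1)\,\psi(x,0)\,(Ae^{r/x})^jA^y$, uniformly in $j\ge0$ and $0\le y\le x/2$.*

Introduce
$$v(x)=p(x)\psi(x,0)^2,\qquad \Lambda(x)=\frac{\mu_1}{\varepsilon x}e^{2r/x}.$$
The function $\Lambda$ is decreasing. By (1),
$$\log\Lambda(m)=\frac{2(r-r_*)}{m}+o(1),\qquad \Delta^2\sim e^{-\mu_2/\varepsilon}\,\nu_{m+1}\Lambda(m). \tag{2}$$

Let $k$ be the largest integer $x\le m$ with $\Lambda(x)\ge1$. Then $k\to\infty$. If $k<m$, then $\Lambda(k+1)<1$ gives $r=O(k\log k)$, and hence $\Lambda(k)\to1$. Set
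$$\rho=r/k,\qquad W=w(\rho),\qquad u=\lambda_1W^2,\qquad Q=r!\rho^{-r},\qquad B^2=u^k/k!.$$
In both cases $k<m$ and $k=m$,
$$(\tfrac12-o(1))\log k\le\rho\le(1-\delta+o(1))\log k .$$
It follows that $W\to\infty$, $W=o(k)$, $r=e^{o(k)}$ and $u\sim k\Lambda(k)$.

Let $I=[(1-\delta/4)k,(1+\delta/4)k]$. Lemma 1 applies on $I$ with $a=\delta/2$, and gives
$$v(k)=Q^2B^2e^{o(k)},\qquad \frac{v(x+1)}{v(x)}\sim\Lambda(x)\quad\text{uniformly on }I. \tag{3}$$

For a power series $f=\sum f_jt^j$, let $\|f\|=\sum_{j\le r}|f_j|\rho^j$. This seminorm is submultiplicative, and $|r![t^r]f|\le Q\|f\|$.

The Taylor coefficients of $w$ are positive, so $|w(\pm t)|\le W$ on $|t|=\rho$. Also $|w(t)|\le A$ whenever $\operatorname{Re}t\le0$, and $K=O(e^\rho)=o(k)$ on the circle. Cauchy's inequality gives, uniformly in $x,y$,
$$\|g_{x,y}\|\le e^{o(k)}\,(W^xA^y+A^xW^y). \tag{4}$$

Define
$$S=\{x\le m,\ y\le m\},\qquad R=\{x\in I,\ y\le k/3\},\qquad U=E[\psi^2;S].$$
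Since $nP(S^c)=O(\nu_{m+1})\to0$, all events lie in $S$ w.h.p. Thus $U$ is the part of $V$ accessible to the sample.

**Lemma 2.** *We have $E[\|g\|^2;S]\le B^2e^{o(k)}$ and $E[\|g\|^2;S\setminus R]\le B^2e^{-ck}$. If $k<m$, both bounds hold with $S$ replaced by the whole lattice. Moreover,*
$$U=Q^2B^2e^{o(k)},\qquad U\sim\chi\sum_{x\in I,\ x\le m}v(x),\qquad \chi:=E\beta^{2Y}=e^{\mu_2/\varepsilon-2\mu_2}. \tag{5}$$

*Proof.* Let $\gamma=\mu_2/\mu_1<1$. By (4), the contribution of the cell $(x,y)$ to $E\|g\|^2$ is at most
$$e^{o(k)}\left[\frac{u^x}{x!}\frac{(\lambda_2A^2)^y}{y!}+\frac{(\lambda_1A^2)^x}{x!}\frac{(\gamma u)^y}{y!}\right]. \tag{6}$$
Put $u'=u$ if $k<m$, and $u'=k$ if $k=m$. Then $u'\sim k$ and
$$\frac{u^j}{j!}\le B^2e^{o(k)}\,e^{-u'}\frac{u'^j}{j!}. \tag{7}$$
For $k<m$ this holds for all $j$, because $B^2=e^{u+o(k)}$. For $k=m$ it holds for $j\le m$, because $(k/u)^{k-j}\le e^{o(k)}$.

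By (7), the second term of (6) sums to at most $B^2e^{-(1-\gamma)k+o(k)}$, and the first to at most $B^2e^{o(k)}$. The first gains a factor $e^{-ck}$ on $x\notin I$, by the Poisson Chernoff bound. It gains the same factor on $y>k/3$, because of $1/y!$. This proves the two bounds.

The first bound, together with $U\ge e^{-\lambda_2}v(k)$ and (3), gives $U=Q^2B^2e^{o(k)}$. The second then shows that $S\setminus R$ contributes $o(U)$. On $S\cap R$, sum over $y$ using Lemma 1(b), with Lemma 1(c) providing domination. This gives (5). ∎

### 3.3 Contribution of the unobserved tail

Put $b=E[\psi;S^c]=-E[\psi;S]$ and $\zeta=B/\sqrt n$.

**Lemma 3.** *We have $E[\|g\|;S^c]\le\zeta e^{o(k)}$ and $b\sqrt{n/U}=(1+o(1))\Delta+o(1)$.*

*Proof.* Let $T=(\lambda_1W)^{m+1}/(m+1)!$. We have $u^{m+1}/(m+1)!\le B^2e^{o(k)}$. This follows from (7) if $k<m$, and from $u\le k^2$ if $k=m$. Hence
$$T^2=\frac{u^{m+1}}{(m+1)!}\,\frac{e^{\lambda_1}\nu_{m+1}}{n}\le\zeta^2e^{o(k)} .$$
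By (4), the cell $(x,y)$ contributes to $E\|g\|$ at most
$$e^{o(k)}\frac{(\lambda_1W)^x}{x!}\frac{(\gamma\lambda_1W)^y}{y!}.$$
Since $W=o(k)$, each full exponential series is $e^{o(k)}$, and each tail beyond $m$ is at most twice its first term. The sum over $S^c$ is therefore at most $Te^{o(k)}$, which proves the first claim.

The region $\{y>m\}$ gains a factor $\gamma^m$, and the region $\{x>m,\ y>k/3\}$ gains a factor $e^{-k}$. By (5), these two regions contribute $o(\sqrt{U/n})$ to $b$.

Suppose first that $m+1\notin I$. Then $k<m$ and $R\subset S$, so $V\sim U$ by Lemma 2. The Cauchy–Schwarz inequality gives $nb^2\le nP(S^c)V=o(U)$. Also $\Lambda(m)<1$, so $\Delta\to0$ by (2).

Suppose now that $m+1\in I$. Apply Lemma 1 at $m+1$ to the remaining cells $(m+1+j,y)$ with $y\le k/3$. We have $p(m+1+j)\le p(m+1)(\lambda_1/m)^j$ and $e^{r/m}=o(m)$, so the terms with $j\ge1$ are negligible. Since $E\beta^Y=e^{-\mu_2}$,
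$$b=(1+o(1))\,e^{-\mu_2}\,p(m+1)\psi(m+1,0)+o(\sqrt{U/n}).$$
The main term is positive. By (2) and (3), its square multiplied by $n/U$ is asymptotic to
$$e^{-2\mu_2}\nu_{m+1}\Lambda(m)\frac{v(m)}U\sim\Delta^2\,\frac{\chi v(m)}{U}.$$
If $\Lambda(m)\to\infty$, then (3) and (5) give $U\sim\chi v(m)$, as required. If $\Lambda(m)$ stays bounded, then $\Delta\to0$ and $\chi v(m)/U\le1+o(1)$, so the claim holds again. ∎

### 3.4 Linearisation of the cumulant and its errors

Write $g_i,\psi_i,\hat\psi_i$ for the values at $(X_i,Y_i)$. Put
$$\bar\psi=\frac1n\sum_i\psi_i,\qquad s_0^2=\frac1{n^2}\sum_i(\psi_i-\bar\psi)^2 .$$

**Lemma 4.** *Each of $\hat C_r-C_r-\bar\psi$, $\ s_D-s_0$ and $s_B-s_0$ is $o_P(\sqrt{U/n})$.*

*Proof.* Let
$$D=\hat Me^{-K}-1=\frac1n\sum_i g_i-1,\qquad \omega^2=\frac1{n^2}\sum_i\|g_i\|^2 .$$
When all events lie in $S$, we have $D=D_0-E[g;S^c]$, where $D_0$ is the centred sample mean of $g1_S$. Estimating each coefficient by its standard deviation gives
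$$E\|D_0\|\le(r+1)\sqrt{E[\|g\|^2;S]/n}.$$
Lemmas 2 and 3 and Markov's inequality now show that $\|D\|+\omega\le\zeta e^{o(k)}$ w.h.p.

Next, $\nu_k\ge1/k$ for large $n$. This follows from the definition of $m$ if $k=m$, and from $\nu_k\ge\nu_{m-1}$ otherwise. Since $W=o(k)$,
$$\zeta^2=\frac{B^2p(k)}{\nu_k}\le k\left(\frac{(\lambda_1W)^k}{k!}\right)^2\le e^{-2k}.$$
Put $d=\|D\|+r^2\omega$. By (5), w.h.p.
$$d\le e^{-k+o(k)},\qquad Qd^2\le e^{-k+o(k)}\sqrt{U/n}. \tag{8}$$
It remains to bound each of the three differences by $O(Qd^2)$.

*The cumulant.* Since $D(0)=0$,
$$|\hat C_r-C_r-\bar\psi|=\big|r![t^r](\log(1+D)-D)\big|\le Q\sum_{j=2}^r\|D\|^j=O(Qd^2). \tag{9}$$

*The Delta theorem error.* We have $\hat\psi(x,y)=r![t^r]\,g_{x,y}/(1+D)$, so w.h.p.
$$|\hat\psi(x,y)-\psi(x,y)|\le2Q\|D\|\,\|g_{x,y}\|\quad\text{for all }x,y. \tag{10}$$
The vector $(\hat\psi_i)$ has mean zero, and centring contracts the Euclidean norm. Hence $|s_D-s_0|\le2Q\|D\|\omega$.

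*The Bootstrap error.* Mark resampled quantities by a star. Given the data, each $\rho^j[t^j](D^*-D)$ is a sum of independent centred variables bounded by $2\omega$, with total variance at most $\omega^2$. By Bernstein's inequality its conditional $L^q$ norm is $O(q\omega)$. Therefore $\|D^*\|$ has conditional $L^q$ norm $O(d)$, uniformly for $q\le2r$.

Apply the first inequality of (9) to the resample. It shows that $\hat C_r^*-C_r-\bar\psi^*$ has conditional $L^2$ norm at most $Q\sum_{j=2}^r(O(d))^j=O(Qd^2)$. The conditional standard deviation of $\bar\psi^*$ is exactly $s_0$. Thus $|s_B-s_0|=O(Qd^2)$. ∎

### 3.5 Proof of Theorem 1

Since $r=O(m\log m)$, we have $\Lambda(x)\sim\Lambda(m)$ uniformly for $|x-m|\le\sqrt m$.

*Part (ii).* By (2), $k=m$. By (3), $v(x+1)/v(x)\ge e^{\xi}$ for $x\in I$ with $x\le m+\sqrt m$. Hence $U=O(v(m))$, whereas
$$V\ge e^{-\lambda_2}v(m+\lfloor\sqrt m\rfloor)\ge c\,e^{\xi\sqrt m}v(m).$$
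So $U=o(V)$. Markov's inequality gives $s_0^2=O_P(U/n)$, and Lemma 4 finishes this part.

*Preparation for part (i).* Here $k<m$ and $\Delta\to0$, by (2). If $m\in I$, then $v(x+1)/v(x)\le e^{-\xi}$ for $x\in I$ with $x\ge m-\sqrt m$. Therefore
$$\sum_{x\in I,\ x\ge m}v(x)=O(e^{-\xi\sqrt m}\,U). \tag{11}$$
If $m\notin I$, this sum is empty. Together with Lemmas 1(c) and 2, this gives $V\sim U$.

*Parts (i) and (iii).* Put $m'=m-1$ in part (i) and $m'=m$ in part (iii). In both cases $\nu_{m'}\to\infty$. For fixed $y_0$, consider the cells with $x\in I$, $x\le m'$ and $y\le y_0$. On them, Lemma 1(c) gives
$$\psi(x,y)^2=O\!\left(\frac{v(x)}{p(x)}\right)=O\!\left(\frac{nU}{\nu_{m'}}\right)=o(nU).$$
By Lemmas 1(c) and 2, and by (11) in part (i), the other cells of $S$ carry a fraction of $U$ that is at most $O(E[A^{2Y};Y>y_0])+o(1)$. Letting $y_0\to\infty$, we obtain the Lindeberg condition
$$E[\psi^2;\ S,\ \psi^2>\eta nU]=o(U)\quad\text{for every }\eta>0 .$$

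Lemma 3 and $\Delta^2=O(m)$ give $b^2=o(U)$. The Lindeberg central limit theorem, and the accompanying weak law for the squares, now yield
$$\sqrt{n/U}\,(\bar\psi+b)\xrightarrow{d}N(0,1),\qquad \frac1{nU}\sum_i\psi_i^2\to1\ \text{ in probability}.$$
Here we used that all events lie in $S$ w.h.p. It follows that $\bar\psi^2=o_P(U)$, so $ns_0^2/U\to1$. By Lemma 4 the same holds for $s_D$ and $s_B$. Lemmas 3 and 4 then give the stated form of $Z$. In part (i) we also have $U\sim V$ and $\Delta\to0$. ∎

## 4. Coverage of the Error Bars

### 4.1 The 68% test

Above the threshold, the outcome of the test oscillates with $n$. Its average over $\log n$ has a simple limit that depends on neither the means nor the efficiency. Let $\Phi$ be the standard normal distribution function.

**Corollary.** *Fix $\mu_1>\mu_2\ge0$, $\varepsilon\in(0,1]$ and $0<\alpha<1$. Let $r=\lfloor\alpha\log n\rfloor$ and $\pi_\alpha=\max(0,2\alpha-1)$. For either error bar and every real $z$,*
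$$\lim_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac{P(Z\le z)}{n}=\pi_\alpha+(1-\pi_\alpha)\Phi(z).$$

Thus a mass $\pi_\alpha$ escapes to $-\infty$. The averaged probability that one error bar covers the true value is
$$68.27\%\times\min(1,\ 2-2\alpha).$$

*Proof.* Put $\theta(n)=\log\nu_m/\log m$. The sample sizes with a given $m$ form the interval
$$1/p(m)\le n\log\log n<1/p(m+1).$$
On it, $\theta$ is an affine function of $\log n$ running from $o(1)$ to $1+o(1)$. The interval has logarithmic length $\sim\log m=o(\log n)$. Hence $\theta$ is asymptotically uniform on $[0,1]$ under the weights $1/n$. In particular, $\nu_m\to\infty$ outside a set of logarithmic density zero.

By (1), $e^{r/m}=m^{\alpha+o(1)}$, so
$$\Delta=m^{\theta/2+\alpha-1+o(1)}.$$
Take any sequence on which $\theta$ stays away from $0$ and from $2-2\alpha$. Theorem 1(iii) gives $Z\xrightarrow{d}N(0,1)$ where $\theta<2-2\alpha$, and $Z\to-\infty$ in probability where $\theta>2-2\alpha$. The excluded neighbourhoods have arbitrarily small density. Averaging over $\theta$ proves the claim. ∎

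### 4.2 A conservative error bar

The proof of Lemma 3 traces the false signal to the first unobserved proton multiplicity. We therefore add to the variance the contribution of one fictitious event of that multiplicity:
$$\tilde s^2=s^2+\frac{\hat\psi(\hat m+1,0)^2}{n^2},\qquad \hat m=\max_iX_i .$$
This uses only the data and the efficiency. Adding one count of large weight is also the idea behind the Fay–Feuer interval for weighted Poisson sums [13].

**Proposition.** *Under the assumptions of Theorem 1(iii), for every $z>0$,*
$$\liminf P(|\hat C_r-C_r|\le z\tilde s)\ge2\Phi(z)-1 .$$
*If also $r\le r_*-\xi m$, then $\tilde s/s\to1$ in probability.*

*Proof.* W.h.p. $\hat m=m$, and (4), (8) and (10) give
$$|\hat\psi(m+1,0)-\psi(m+1,0)|\le QW^{m+1}e^{-k/2}. \tag{12}$$
If $\Delta\to0$, the first claim follows from $\tilde s\ge s$. Otherwise, pass to a subsequence on which $\Delta$ is bounded away from zero. Then $\Lambda(m)\to\infty$, $k=m$ and $U\sim\chi v(m)$. By Lemma 1 and (12), w.h.p.
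$$\frac{\hat\psi(m+1,0)^2}{n^2}\sim\frac{v(m+1)}{n\nu_{m+1}}\sim\frac{\Lambda(m)}{\chi\nu_{m+1}}\,\frac Un .$$
By (2), this exceeds $(1+\Delta^2)U/n$ by a diverging factor. The coverage then tends to one.

For the second claim, we have w.h.p.
$$p(m+1)\,\hat\psi(m+1,0)^2\le Ue^{-c\sqrt m}.$$
If $m+1\in I$, this follows from (5), (7), (11) and (12). Otherwise it follows from (4), (5), (7), (12) and the Poisson Chernoff bound. Since $\nu_{m+1}\ge m^{-2}$, the added term is $o_P(U/n)$. ∎

## 5. Fixed Order and Low Efficiency

Theorem 1 includes the perfect detector, and a fixed efficiency moves the threshold only in its second term. When the efficiency tends to zero, false values appear at fixed order. This is an elementary form of the truncation effect [8, 9], and it holds for general sources with several sub-phase spaces.

Let $N_1,\dots,N_L$ be the produced counts, with signs $q_l=\pm1$ and a fixed joint law having all moments finite. Let their efficiencies be $\varepsilon_l=h_l\varepsilon$ with fixed $h_l>0$. Write $F_{\mathbf a}$ for the true factorial moments and $|\mathbf a|=\sum_la_l$. Define
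$$C_r^{[j]}=r![t^r]\log\sum_{|\mathbf a|\le j}F_{\mathbf a}\prod_l\frac{(e^{q_lt}-1)^{a_l}}{a_l!}.$$

**Theorem 2.** *Fix $r,j\ge1$. If $n\varepsilon^j\to\infty$ and $n\varepsilon^{j+1}\to0$, then the corrected cumulant of $\sum_lq_lN_l$ tends to $C_r^{[j]}$, and both of its error bars tend to zero, in probability.*

*Proof.* An event has more than $j$ detected particles with probability $O(\varepsilon^{j+1})$. So w.h.p. all corrected moments $\hat F_{\mathbf a}$ with $|\mathbf a|>j$ vanish, in the sample and in every resample.

For $|\mathbf a|\le j$, the estimator $\hat F_{\mathbf a}$ is the sample mean of $J_{\mathbf a}=\prod_l\varepsilon_l^{-a_l}(X_l)_{a_l}$, where $X_l$ now denotes the measured counts in one event. We have $EJ_{\mathbf a}=F_{\mathbf a}$. Since $(x)_a^2$ is a linear combination of $(x)_a,\dots,(x)_{2a}$, we also have $EJ_{\mathbf a}^2=O(\varepsilon^{-j})$.

Hence $\hat F_{\mathbf a}\to F_{\mathbf a}$ and $n^{-2}\sum_iJ_{\mathbf a,i}^2\to0$ in probability. The second limit makes all estimated covariances tend to zero. By Bernstein's inequality, as in Lemma 4, every fixed conditional moment of $\hat F^*_{\mathbf a}-\hat F_{\mathbf a}$ also tends to zero. The cumulant is a fixed polynomial in the $\hat F_{\mathbf a}$, so all three claims follow. ∎

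For the Skellam source, $C_r^{[j]}=r![t^r]\log\sum_{i\le j}K^i/i!$. In particular,
$$C_r^{[r-1]}=C_r-(\mu_1-\mu_2)^r .$$
With the means $\mu_1=6$, $\mu_2=3$ used in [4], the measured $\kappa\sigma^2$ converges to $-26$ for $j=2$, to $-8$ for $j=3$, and to the correct value $1$ for $j\ge4$.

As a numerical illustration, take $\mu_1=1$, $\mu_2=0$, $\varepsilon=0.02$ and $n=10^8$. With probability $0.52$, no event has four or more detected protons. Evaluating the formulae of section 2 at the expected counts of the lower multiplicities gives $\hat C_4=-0.04\pm0.17$, about six error bars below $C_4=1$.

## 6. Summary

For a fixed Skellam source with $\mu_1>\mu_2$ and a fixed common efficiency, we have analysed the Delta theorem and Bootstrap errors at orders up to $(1-\delta)\log n$. Both reproduce the theoretical error below $r_*\sim\frac12\log n$ and fall short of it above. Between $\frac12\log n$ and $\log n$, their logarithmically averaged coverage decreases linearly from 68% towards zero. The loss is caused by negative deviations of diverging significance. Agreement between the two methods does not reveal these deviations.

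The results are asymptotic, and the natural small parameter $\lambda_1/m$ decreases slowly. They do not contradict the simulations of [4, 6, 7], and we make no claim about any published measurement. Orders $r\ge\log n$, and phase space dependent efficiency at growing order, remain open.

## Appendix A. Proof of Lemma 1

We use the classical saddle point method [14]. In the disc $|t-r/x|\le2$,
$$\phi(t):=x\log w(t)-K(t)=xt-x\log\varepsilon+h(t),$$
where
$$h(t)=x\log\big(1-(1-\varepsilon)e^{-t}\big)-K(t)=O(x^{1-a}).$$
By Cauchy's inequality, $h'$ and $h''$ obey the same bound in the disc of radius one. Hence there is a real $\tau=r/x+O(x^{-a}\log x)$ with $\tau\phi'(\tau)=r$.

Put $t=\tau e^{i\varphi}$ and $H(\varphi)=e^{-ir\varphi}g_{x,0}(t)/g_{x,0}(\tau)$. Cauchy's formula reads
$$\psi(x+j,y)=\frac{r!\,g_{x,0}(\tau)}{2\pi\tau^r}\int_{-\pi}^{\pi}H(\varphi)\,w(t)^jw(-t)^y\,d\varphi. \tag{A.1}$$

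*Local estimate.* We have $(\log H)'(0)=0$. Uniformly for $|\varphi|\le r^{-1/3}$,
$$(\log H)''=-t\phi'(t)-t^2\phi''(t)=-r(1+o(1)).$$
Thus $H(z/\sqrt r)\to e^{-z^2/2}$ for each fixed $z$.

*Global estimate.* The ratio $w(t)/w(\tau)$ is the characteristic function of the distribution $P_l=\tau^l[t^l]w/w(\tau)$. Since $[t^l]w\ge1/l!$ and $w(\tau)\le e^\tau/\varepsilon$, we have $P_l\ge\varepsilon e^{-\tau}\tau^l/l!$. Therefore
$$1-\left|\frac{w(t)}{w(\tau)}\right|^2=\sum_{l,l'}P_lP_{l'}\big(1-\cos((l-l')\varphi)\big)\ge\varepsilon^2\big(1-e^{-2\tau(1-\cos\varphi)}\big)\ge c\min(1,\tau\varphi^2).$$
On the other hand, $0<C_l\le\mu_1+\mu_2$ gives
$$\operatorname{Re}(K(\tau)-K(t))=\sum_{l\ge1}\frac{C_l\tau^l}{l!}(1-\cos l\varphi)\le O(\tau e^\tau)\min(1,\tau\varphi^2).$$
As $\tau e^\tau=o(x)$, it follows that
$$|H(\varphi)|\le\exp\big(-cx\min(1,\tau\varphi^2)\big).$$
Since $x\tau\sim r$, dominated convergence on $\tau\varphi^2\le1$ and the bound $e^{-cx}$ elsewhere give
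$$\int H\,d\varphi\sim\sqrt{2\pi/r},\qquad\int|H|\,d\varphi=O(r^{-1/2}). \tag{A.2}$$

Part (a) follows from (A.1) and (A.2), because $\tau=r/x+o(1)$ and $K(\tau)=o(x)$.

For part (c), note that $|w(t)|\le w(\tau)\le Ae^{r/x}$ on the whole circle. On its right half, $|w(-t)|\le A$. On its left half, for $y\le x/2$,
$$|H(\varphi)|\,|w(-t)|^y\le\big(A/w(\tau)\big)^x\,w(\tau)^{x/2}\,e^{o(x)}\le e^{-x}.$$
Inserting these bounds and (A.2) into (A.1) proves (c).

Finally, for $\varphi=z/\sqrt r$ with $z$ fixed, we have $t-\tau\to0$. So $w(t)\sim e^{r/x}/\varepsilon$ and $w(-t)\to\beta$. The bounds just obtained justify dominated convergence in (A.1), which proves (b). ∎
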